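# Flow Level Starvation of Video Streaming with Heavy-Tailed Durations: Exact Asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Elayoubi, Altman, El-Azouzi and Yu computed the distribution of the number of playout buffer starvations in a processor sharing cell with admission control, for exponential video durations. We study the same cell with heavy-tailed durations and find starvation probabilities up to a factor $1+o(1)$ as the start-up threshold $q$ grows. First, for regularly varying durations of index $\alpha>1$ and for lognormal-type durations, we obtain the probability of at least $L$ starvations, for every fixed $L$, every load and any rebuffering threshold of order at most $q$. In the regularly varying case the decay exponent is $\alpha+k(\alpha-1)$, where $k$ is the number of persistent competitors needed to push the mean throughput below the playback rate. Second, we obtain the probability of at least one starvation for Weibull-type durations of every shape $\beta<1$. Bit-rate variation and fading are modeled as Brownian noise in the buffer. This noise leaves the asymptotics unchanged in the first two classes and for $\beta<1/2$. For $\beta>1/2$ it multiplies the starvation probability by an unbounded factor, which we compute.

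## I. Introduction

A streaming user shares a base station with flows that come and go. If too many of them stay for too long, the user's playout buffer empties and the video freezes. The player guards against such starvations by prefetching $q$ seconds of content. To choose $q$, one needs to know how quickly the risk falls as $q$ grows.

The answer depends on the law of the video durations. With exponential durations, congestion clears quickly and the risk falls exponentially. With Pareto, lognormal or Weibull durations, a few long downloads can slow the cell for a whole session. The cell is then no longer a finite Markov chain, and the usual differential equations are unavailable.

### A. Related Literature

Our starting point is the work of Xu et al. [1]. For exponential durations and constant bit-rate (CBR) streaming, it expresses the probability of $L$ starvations as a matrix product. It also gives a diffusion model for variable bit-rate (VBR) streaming and fading, and concludes from numerical evidence that their variances matter little. The authors of [2] computed the starvation probability for two-phase hyper-exponential durations, whose tails are still exponential. Pareto and lognormal sizes appear in [3], in a deterministic fluid model without competing flows.

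Among heavy-tailed queueing results, the closest is that of Bekker, Borst and Núñez-Queija [4]. They studied the service deficit of a fixed set of streaming sessions that share a link with heavy-tailed elastic flows. Sojourn times under processor sharing with admission control were treated in [5]. Zwart, Borst and Mandjes [6] and Borst and Zwart [7] found exact asymptotics for fluid queues in which overflow needs several long sessions. Their sources are independent and regularly varying. We borrow from these works the idea of isolating a few long flows and averaging the others.

For Weibull and lognormal increments, rare events with several large jumps were analyzed on the logarithmic scale in [8] and [9]. For a single heavy-tailed variable, the special role of the tail $e^{-\sqrt x}$ and the corrections needed for lighter tails are known from [10] and [11].

These results do not cover the model of [1]. There, the flows interact through both scheduling and blocking, and the player alternates between playback and rebuffering.

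### B. Main Contributions and Organization

All our results are asymptotic in $q$. To our knowledge, they are the first exact asymptotics for this model with heavy-tailed durations.

1. For regularly varying (index $\alpha>1$) and lognormal-type durations, Theorem 1 gives the probability of at least $L$ starvations when the rebuffering threshold is $O(q)$. No load is excluded.
2. For Weibull-type durations of any shape $\beta\in(0,1)$, Theorem 2 gives the starvation probability. It also covers $L>1$ when the rebuffering threshold is small, for instance fixed.
3. Corollary 2 determines, within these classes and for Brownian noise, exactly when the variances can be ignored.

Section II describes the model and Section III the flow dynamics. Sections IV and V prove the two theorems. Section VI gives examples and Section VII concludes. The lemmas are proved in the Appendix.

## II. Problem Description and Model

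### A. Network Description

Flows arrive as a Poisson process of rate $\lambda>0$ and are admitted if fewer than $K<\infty$ are present. When $i+1$ flows are present, each downloads $b_i$ seconds of video per second. We assume
$$b_0>b_1>\dots>b_{K-1}>0,\qquad b_{K-1}<1 .$$
The last condition says that a full cell cannot sustain playback.

Flow sizes are measured in seconds of video at the mean bit-rate, and we call them durations. They are i.i.d. with law $G$ on $(0,\infty)$ and mean $m<\infty$. Put
$$\bar G=1-G,\qquad \hat G(x)=\int_x^\infty\bar G,\qquad H=-\log\bar G,\qquad h=H'.$$
We consider three classes. Derivatives are required to exist and be continuous only for large $x$.

- **(P) Pareto type:** $\bar G$ is regularly varying with index $-\alpha$, where $\alpha>1$.
- **(LN) Lognormal type:** $xh(x)\sim c(\log x)^\nu$ with $c,\nu>0$. The lognormal law has $\nu=1$.
- **(W) Weibull type:** $xh'(x)/h(x)\to\beta-1$ with $0<\beta<1$.

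We use the uniform convergence theorem, Potter's bounds and Karamata's theorem [12] freely. The letters $c,C$ denote positive constants that do not depend on $q$.

### B. Queueing Model of Playout Buffer

A tagged flow of duration $\ell\sim G$ is admitted to the stationary cell. We index time by the amount $x$ that it has downloaded, and call $x$ *content time*. We let the download run forever, and stop it at $\ell$ only when counting starvations.

Let $I(x)$ be the number of other flows, and let $\mathcal B$ be an independent Brownian motion. Define
$$V(x)=\int_0^x\frac{dy}{b_{I(y)}},\qquad M(x)=\int_0^x\sigma_{I(y)}\,d\mathcal B_y,\qquad Y(x)=V(x)-x-M(x).$$
Here $V(x)$ is the elapsed real time and $x+M(x)$ is the playable content received. During playback the buffer therefore falls by the increments of $Y$.

The constants $\sigma_i\ge0$ are arbitrary. CBR streaming has $\sigma_i=0$. The VBR model of [1], with variance $\bar\sigma^2$ per second, has $\sigma_i^2=\bar\sigma^2/b_i$, and fading is represented in the same way. As in [1], the noise does not affect the flow dynamics.

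### C. QoE Metric

Let $q_1=q$ be the start-up threshold and $q_l=q_b>0$, $l\ge2$, the rebuffering threshold. With $x_0=0$, the $l$-th playback begins at $y_l$ and starves at $x_l$, where
$$y_l=\inf\{x\ge x_{l-1}:x-x_{l-1}+M(x)-M(x_{l-1})\ge q_l\},$$
$$x_l=\inf\{x\ge y_l:Y(x)-Y(y_l)>q_l\}.$$
The number of starvations is $N=\#\{l\ge1:x_l<\ell\}$. Since $\ell$ is independent of the $x_l$,
$$\mathbb P(N\ge L)=\mathbb E\,\bar G(x_L).\tag{1}$$

## III. Flow Dynamics with General Durations

### A. The Cell with Permanent Flows

In content time, every flow is served at rate one. New flows enter at rate $r_i=\lambda/b_i$ when $I=i<K-1$, and $r_{K-1}=0$. For $0\le j\le n<K$ put
$$w_n=\prod_{i<n}r_i,\qquad Z_j=\sum_{n=j}^{K-1}\frac{w_nm^{n-j}}{(n-j)!},\qquad \pi^{(j)}_n=\frac{w_nm^{n-j}}{(n-j)!\,Z_j},$$
$$\tau_j=\sum_n\frac{\pi_n^{(j)}}{b_n},\qquad d_j=\tau_j-1 .$$
With $Z_K=0$ we have $\sum_n\pi^{(j)}_nr_n=Z_{j+1}/Z_j$.

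The law $\pi^{(j+1)}$ is $\pi^{(j)}$ reweighted by the increasing function $n-j$. Hence $\tau_j$ is strictly increasing in $j$. Since $\tau_{K-1}=1/b_{K-1}>1$, we can define
$$k=\min\{j:d_j>0\}.$$
The critical case $d_{k-1}=0$ is allowed throughout.

Let $\bar r=\lambda/b_{K-1}$. Take a Poisson process of *candidate* intervals $[s,s+l)$ on the real line with intensity $\bar r\,ds\,G(dl)$. Each candidate carries an independent uniform mark. One that finds $i$ other flows is admitted if its mark is below $r_i/\bar r$.

Call a candidate *short* if its length is at most a cutoff $u\le\infty$, and *long* otherwise. Let $I^{(j)}$ be the number of other flows in a cell that has $j$ permanent competitors and is offered only the short candidates.

**Lemma 1.** *These rules define stationary processes, and the one built from all candidates has the law of $I$. The marginal law of $I^{(j)}$ is $\pi^{(j)}$ with $m$ replaced by $m-m(u)$, where $m(u)=\mathbb E[\ell;\ell>u]$.*

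Thus $d_j$ is the mean rate at which the buffer drains when $j$ competitors persist.

### B. Long and Short Flows

Let $J(x)$ be the number of admitted long candidates covering $x$. Let $R$ be the number of long candidates meeting $[0,T]$. It is Poisson with mean
$$\mu(T,u)=\bar r\,\mathbb E[T+\ell;\ell>u].$$
On $\{R=n\}$, these candidates have the law
$$e^{-\mu(T,u)}\frac{\bar r^n}{n!}\prod_{i=1}^n ds_i\,G(dl_i).\tag{2}$$

**Lemma 2.** *Condition on the long candidates meeting $[0,T]$ being exactly $j<K$ given intervals with a common point, whose left ends are at least $w$ apart. Then all are admitted with probability $Z_j/(Z_0\bar r^j)+O(\mu(T,u))+o(1)$, uniformly as $w\to\infty$.*

The error made by averaging the short flows and dropping the noise is
$$\mathcal E_T=\sup_{x\le T}\Big(\Big|V(x)-\int_0^x\tau_{J}\Big|+|M(x)|\Big).$$

**Lemma 3.** *Let $v=1+\int_0^ue^{zt}\hat G(t)\,dt$. There are constants $c,C$ such that, if $C\le u<\infty$, $T\ge1$, $z>0$ and $zv\le c$, then for all $\delta\ge0$,*
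$$\mathbb P(\mathcal E_T\ge\delta\mid\text{long candidates})\le C\exp\big(-cz\delta+C[R+z^2Tv+zT\,m(u)]\big).$$

## IV. QoE Analysis for Pareto and Lognormal Durations

### A. Probability of $L$ Starvations

For $s\in\mathbb R^k$, let $s_{(1)}\le\dots\le s_{(k)}$ be the ordered coordinates and $J_s(x)=\#\{i:s_i\le x\}$. Put
$$\xi_0=\frac{\tau_k\,(q+(L-1)q_b)}{d_k},\qquad \xi(s)=\xi_0+\frac1{d_k}\sum_{i=1}^k(\tau_i-\tau_{i-1})(s_{(i)}-q)^+ .$$
Equivalently, $\xi=\xi(s)$ is the unique solution above $q$ of
$$\int_q^{\xi}d_{J_s}=q+(L-1)\tau_kq_b.\tag{3}$$
It is the time of the $L$-th starvation in the averaged cell when $k$ long flows start at the times $s_i$. The integrand is nonpositive before $s_{(k)}$, so $\xi-\max(q,s_{(k)})\ge q/d_k$.

**Theorem 1.** *Assume (P) or (LN). Fix $L\ge1$ and let $q\to\infty$ with $q_b=O(q)$. For any $\sigma_0,\dots,\sigma_{K-1}$,*
$$\mathbb P(N\ge L)\sim\Theta:=\frac{Z_k}{Z_0\,k!}\int_{\mathbb R^k}\bar G(\xi(s))\prod_{i=1}^k\bar G(\xi(s)-s_i)\,ds.\tag{4}$$
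*For $k=0$ the right side means $\bar G(\xi_0)$.*

The proof uses a deterministic property of the player.

**Lemma 4.** *Suppose that $\mathcal E_T\le\delta<q/2$ and that exactly $k$ long candidates meet $[0,T]$. Let $s_i$ be their left ends and $t_*$ their earliest right end ($t_*=\infty$ if $k=0$).*

1. *If $x_L\le T$, then all $k$ are admitted and $\min(x_L,t_*)\ge\xi(s)-C\delta$.*
2. *If all $k$ are admitted and $\min(T,t_*)\ge\xi(s)+C\delta$, then $x_L\le\xi(s)+C\delta$.*

### B. Proof of Theorem 1

**Step 1: parameters.** Set $\nu=0$ under (P). In both classes,
$$\psi(x):=-\log(x\bar G(x))\sim c(\log x)^{\nu+1}.$$
Choose $1<p<\alpha_0<2$ as follows. Under (P), require $2-1/\alpha<p$ and $\alpha_0<\alpha$. Under (LN), require $p^{\nu+1}>2$. Then
$$\bar G(y)/\bar G(x)\le C(y/x)^{-\alpha_0}\qquad(y\ge x\ge1).\tag{5}$$
Hence $m(u)\le Cu\bar G(u)$ and $\mu(T,u)\le CT\bar G(u)$ for $1\le u\le T$. Restricting (4) to $[0,q]^k$ gives
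$$\Theta\ge cq^k\bar G(\xi_0)^{k+1}=q^{-1}e^{-(k+1+o(1))\psi(q)}.\tag{6}$$

Let $T_0=q\log q$. Choose $\gamma\in(p/\alpha_0,1)$ so close to one that, for large $q$,
$$\mu(T_0,q^\gamma)^{k+1}\le e^{-(k+1/2)\psi(q)}.\tag{7}$$

For a scale $y$ and a horizon $T\in[y,y^p]$, use the cutoff $u=y^\gamma$. Call the outcome *good* if $R\le R_0$ and $\mathcal E_T\le y^{(1+\gamma)/2}$. Apply Lemma 3 with $z=1/u$. Then $v\le Cu^{2-\alpha_0}$ and
$$z^2Tv+zT\,m(u)\le CTu^{-\alpha_0}\to0 .$$
Also $\mu(T,u)\le e^{-c\psi(y)}$. So, for a large constant $R_0$,
$$\mathbb P(\text{not good})\le\mu(T,u)^{R_0}+Ce^{-cy^{(1-\gamma)/2}}\le y^{-1}e^{-(k+2)\psi(y)}.\tag{8}$$

**Step 2: late starvations.** We show that $\mathbb E[\bar G(x_L);x_L>T_0]=o(\Theta)$. For $k=0$ this follows from (5), so let $k\ge1$.

Consider the events $\{T/2<x_L\le T\}$ with $T=2^nT_0$, $n\ge1$. Use the scale $y=q$ if $T\le q^p$, and $y=T$ otherwise. By (6) and (8), the outcomes that are not good contribute $o(\Theta)$ in total.

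On a good outcome, the buffering phases before $x_L$ have total length $o(T)$. On each completed playback phase, $\int d_J\ge-2\mathcal E_T$. Hence $\int_0^{x_L}d_J\ge-o(T)$.

If $k\ge2$, then $d_{k-2}<0$, so $J\ge k-1$ on a set of measure at least $cT$. Long candidates shorter than $cT/(2R_0)$ cover at most half of this set. After decreasing $c$, we conclude that at least $k-1$ candidates longer than $cT$ meet $[0,T]$. This is trivially true for $k=1$.

If $T\le q^p$, the first playback phase also gives $\int d_J\ge q/2$. By the same argument, at least $k$ candidates longer than $cq$ meet $[0,T]$. The contribution of such a $T$ is therefore at most
$$\bar G(T/2)\,\mu(T,cT)^{k-1}\mu(T,cq)\le C\bar G(cq)\,(T\bar G(cT))^k.\tag{9}$$

For a large constant $A$ we have $\bar G(cq)(q\bar G(Aq))^k\le C\Theta$. Under (P) this follows from (6). Under (LN) it follows from (6) and $H(aq)-H(q)=(\log a+o(1))\,qh(q)$. By (5), the bound (9) is then at most
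$$C\,\Theta\,(T/q)^{-k(\alpha_0-1)}\tag{10}$$
whenever $T/q$ is large. These terms sum to $o(\Theta)$.

The values $T>q^p$ contribute at most
$$\sum_T\bar G(T/2)\,\mu(T,cT)^{k-1}\le q^{-p}e^{-(kp^{\nu+1}+o(1))\psi(q)} .$$
Under (LN) this is $o(\Theta)$ because $kp^{\nu+1}>k+1$. Under (P) it is $o(\Theta)$ because $p>2-1/\alpha$ implies $p(1+k(\alpha-1))>1+(k+1)(\alpha-1)$.

The integral (4) obeys the same estimate. If $T/2<\xi(s)\le T$, then (3) forces $\xi-s_i\ge cT$ for $k-1$ indices, and $\xi-s_i\ge cq$ for all indices. Moreover,
$$\int_{-\infty}^T\bar G(\max(w,-s))\,ds\le CT\bar G(w)\qquad(1\le w\le T).$$
So (10) bounds this part of (4), for every large $T/q$.

**Step 3: the main term.** Take $T=T_0$, $y=q$ and $\delta=q^{(1+\gamma)/2}$. On a good outcome $x_L\ge q/2$. By (6) and (7), the case $R>k$ then contributes $o(\Theta)$. If $R<k$, then $d_J\le0$ on $[0,T]$ and a good outcome has no starvation by time $T$. It remains to treat $R=k$.

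Let $F(s)$ be the integrand of (4). Uniformly in $x\ge cq$, we have $\bar G(x+O(\delta))\sim\bar G(x)$. Since $\xi$ is Lipschitz, moving one coordinate of $s$ by at most $\delta$ changes $F$ by a factor $1+o(1)$. Averaging over such moves shows that the points with two coordinates within $\sqrt\delta$ of each other carry a fraction $O(\delta^{-1/2})$ of $\int F$. Lemma 2 applies at all other points.

For the upper bound, use (1), (2) and Lemma 4(1), and integrate over the lengths. This gives
$$\mathbb P(N\ge L)\le(1+o(1))\frac{Z_k}{Z_0k!}\int\bar G(\xi-C\delta)\prod_i\bar G(\xi-C\delta-s_i)\,ds+o(\Theta)=(1+o(1))\Theta .$$

For the lower bound, keep the configurations with $\xi\le T_0/2$ and $t_*>\xi+C\delta$. Their intervals are long and meet $[0,T_0]$. By Lemma 3, $\mathcal E_T\le\delta$ with conditional probability tending to one uniformly. Lemmas 2 and 4(2) give
$$\mathbb P(N\ge L)\ge(1-o(1))\frac{Z_k}{Z_0k!}\int_{\xi\le T_0/2}F-o(\Theta).$$
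By the end of Step 2, the right side is $(1-o(1))\Theta$. ∎

### C. Explicit Forms

For $j\ge k$, $\omega>0$ and $s\in\mathbb R^j$, define
$$\eta=\frac{j+\omega}{d_j},\qquad\kappa_n=n+\omega-\eta d_n,\qquad\mathrm{loss}(s)=\int_0^\infty(d_j-d_{J_s}).$$
Then $\kappa_j=0$ and
$$\eta\,\mathrm{loss}(s)-\sum_is_i=\sum_is_i^-+\int_0^\infty\kappa_{J_s}.\tag{11}$$
Suppose that $\kappa_n>0$ for $n<j$, which is automatic for $j=k$. Split according to the number $i$ of negative coordinates, and integrate over the gaps between the others. This yields
$$\frac1{j!}\int_{\mathbb R^j}e^{\sum s_i-\eta\,\mathrm{loss}(s)}ds=B_j(\omega):=\sum_{i=0}^j\frac1{i!}\prod_{n=i}^{j-1}\frac1{\kappa_n}.\tag{12}$$

**Corollary 1.** *Let $q_b/q\to\zeta\in[0,\infty)$. Under (P),*
$$\mathbb P(N\ge L)\sim C_L\,q^k\,\bar G(q)^{k+1},$$
*where $C_L\in(0,\infty)$ is (4) evaluated with $q=1$, $q_b=\zeta$ and $x^{-\alpha}$ in place of $\bar G(x)$. Under (LN), with $\omega=\lim(1-q/\xi_0)$,*
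$$\mathbb P(N\ge L)\sim\frac{Z_k}{Z_0}B_k(\omega)\,\bar G(\xi_0)\,\hat G(\xi_0-q)^k .$$

**Proof:** Under (P), substitute $s=qs'$. On $\{\xi\le Aq\}$, dominated convergence applies by (5). The remainder is controlled by (10) as $A\to\infty$.

Under (LN), put $t=\xi_0-q$ and $s_i=q+s_i'/h(t)$. The arguments of $\bar G$ in (4) become $\xi_0+a_0/h(t)$ and $t+a_i/h(t)$, where $a_0=\mathrm{loss}(s')/d_k$ and $a_i=a_0-s_i'$. These numbers are nonnegative, and their sum is at least $c\|s'\|$.

Since $h(\xi_0)/h(t)\to\omega$, the integrand divided by $\bar G(\xi_0)\bar G(t)^k$ converges to that of (12). For each fixed $n$, all large $t$ and all $a\ge0$,
$$H(t+a/h(t))-H(t)\ge c\,th(t)\log\Big(1+\frac a{th(t)}\Big)\ge n\log(1+ca/n).$$
This bound, applied at $t$ and at $\xi_0$, provides domination. It also gives $\hat G(t)\sim\bar G(t)/h(t)$. ∎

## V. Extension to Weibull Durations

Under (W), more than $k$ long flows may be the likeliest cause of starvation, because a faster drain needs shorter flows. Ordinary fluctuations may also become visible.

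### A. Starvation Probability

For $k\le j<K$ put
$$g_j=\frac{\tau_j^\beta+j}{d_j^\beta},\qquad g_*=\min_jg_j,\qquad\mathcal J=\{j:g_j=g_*\}.$$
For $j\in\mathcal J$, take $\omega=\tau_j^{\beta-1}$ in Section IV-C and write $B_j=B_j(\omega)$. Lemma 7 below shows that $\kappa_n>0$ for $n<j$. Define
$$f_n=1\ \ (n<k),\qquad f_n=\frac{\omega+nf_{n-1}}{\kappa_n}\ \ (k\le n<j),\qquad A_j=\frac{\omega+jf_{j-1}}{\omega+j}.$$

We describe the fluctuations through regeneration. Let $0<a_1<a_2<\cdots$ be the positive right ends of the connected components of the union of the short candidates. The *cycles* $[a_n,a_{n+1})$, with their candidates and Brownian increments, are i.i.d. For a cycle of length $U$, define the following integrals over that cycle:
$$Y^{\mathrm p}=U+\int\sigma_{I^{(0)}}\,d\mathcal B,\qquad Y^{(j)}=\int\Big(\frac1{b_{I^{(j)}}}-1\Big)dx-\int\sigma_{I^{(j)}}\,d\mathcal B .$$
The first is the content gained while prefetching. The second is the buffer lost during playback against $j$ permanent flows.

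For the next definition take $u=\infty$. All moments are then finite, by Lemma 5 below. Fix an integer $n_\beta>1/(1-\beta)$. Let $\varphi_j$ be the polynomial of degree at most $n_\beta$, with $\varphi_j(0)=0$, such that
$$\sum_{i=1}^{n_\beta}\frac1{i!}\,\mathbb E\big(\varphi_j(\Lambda)Y^{(j)}-\Lambda U\big)^i=O(\Lambda^{n_\beta+1}).\tag{13}$$
Its coefficients are determined recursively, since $\mathbb EY^{(j)}=d_j\mathbb EU>0$. Define $\varphi_{\mathrm p}$ from $Y^{\mathrm p}$ in the same way. Let $(y^*,t^*)$ solve
$$y^*=q\varphi_{\mathrm p}'(\Lambda_0),\quad t^*=q\varphi_j'(\Lambda_1),\qquad\Lambda_0=h(y^*+t^*),\quad\Lambda_1=\Lambda_0+jh(t^*).$$
For large $q$ this is the fixed point equation of a contraction on $[q/2,2q]\times[q/(2d_j),2q/d_j]$, because $qh'(q)\to0$. Its solution satisfies $(y^*,t^*)=(q,q/d_j)+O(qh(q))$. Finally, set
$$\begin{aligned}\Xi_j={}&H(\tau_jq/d_j)+jH(q/d_j)-H(y^*+t^*)-jH(t^*)\\&+\Lambda_0y^*+\Lambda_1t^*-q\varphi_{\mathrm p}(\Lambda_0)-q\varphi_j(\Lambda_1).\end{aligned}$$

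**Theorem 2.** *Assume (W). As $q\to\infty$,*
$$\mathbb P(N\ge1)\sim\sum_{j\in\mathcal J}\frac{Z_j}{Z_0}A_jB_j\,\bar G\Big(\frac{\tau_jq}{d_j}\Big)\hat G\Big(\frac q{d_j}\Big)^{j}e^{\Xi_j}.\tag{14}$$
*If $q_bh(q)\to0$, the same formula holds for $\mathbb P(N\ge L)$, for every fixed $L$.*

The leading term of $\Xi_j$ involves only variances. Still with $u=\infty$, put
$$\bar\sigma_j^2=\sum_n\pi^{(j)}_n\sigma_n^2,\qquad v_j=\frac1{\mathbb EU}\,\mathbb E\Big(\int_{\rm cycle}\big(1/b_{I^{(j)}}-\tau_j\big)\Big)^2 .$$
Equation (13) gives
$$\varphi_{\mathrm p}(\Lambda)=\Lambda-\tfrac12\bar\sigma_0^2\Lambda^2+O(\Lambda^3),\qquad\varphi_j(\Lambda)=\frac\Lambda{d_j}-\frac{v_j+\bar\sigma_j^2}{2d_j^3}\Lambda^2+O(\Lambda^3).$$
Expanding $H$ at $y^*+t^*$ and at $t^*$, we obtain
$$\Xi_j=\frac q2\Big[\bar\sigma_0^2\,h\Big(\frac{\tau_jq}{d_j}\Big)^2+\frac{v_j+\bar\sigma_j^2}{d_j^3}\Big(h\Big(\frac{\tau_jq}{d_j}\Big)+jh\Big(\frac q{d_j}\Big)\Big)^2\Big]+O(qh(q)^3).\tag{15}$$
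The noise enters (14) only through $\Xi_j$, and $\bar\sigma_0^2>0$ as soon as some $\sigma_i>0$. The two theorems therefore imply the following.

**Corollary 2.** *Suppose that some $\sigma_i>0$, and consider the ratio of $\mathbb P(N\ge1)$ to its value without noise. Under (P) or (LN), the ratio tends to one. Under (W), its logarithm lies between $c\,qh(q)^2-o(1)$ and $C\,qh(q)^2+o(1)$. It thus tends to one if and only if $qh(q)^2\to0$. In particular, it tends to one for $\beta<1/2$ and to infinity for $\beta>1/2$.*

### B. Three Lemmas

The endpoints of the short candidates cut a cycle into pieces. Let $D$ be $U$ plus the sum of the oscillations of $\mathcal B$ over these pieces. Write $U_n,D_n$ for cycle $n$, and define $D_0$ in the same way for $[0,a_1]$.

**Lemma 5.** *Assume (W). In Lemma 3, $v\le C$ whenever $z\le H(u)/(2u)$. Each moment of $D$ is bounded uniformly over large $u\le\infty$. Given $\Gamma$, if $u=\varepsilon q$ with $\varepsilon$ small enough, then for large $q$ we have $\Gamma h(q)\le H(u)/(2u)$ and*
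$$\mathbb E\exp\big(\Gamma h(q)D_n+D_n^{\beta/2}\big)\le C\qquad(n\ge0),\tag{16}$$
*with $C$ independent of $\Gamma$ and $\varepsilon$.*

A *configuration* consists of a number $l_0\ge1$ and finitely many intervals of lengths $l_i>0$. Let $n(x)$ be the number of intervals covering $x$, and put
$$\mathrm{peak}=\max_{1\le x\le l_0}\int_1^xd_{\min(n,K-1)} .$$

**Lemma 6.** *Every configuration satisfies*
$$\sum_{i\ge0}l_i^\beta+(g_*+1)(1-\mathrm{peak})^+\ge g_* .$$
*Equality holds only if, for some $j\in\mathcal J$, we have $l_0=\tau_j/d_j$ and there are exactly $j$ intervals, each with endpoints $1$ and $l_0$.*

For $t=(t_0,\dots,t_j)$, let $t_{\min}$ be the smallest coordinate and $n_t(x)=\#\{i\ge1:t_i>x\}$. Put
$$\mathrm{gain}(t)=d_jt_{\min}+\int_{t_{\min}}^{t_0}d_{n_t}^{\,+},\qquad\Psi(s,t)=\omega t_0+\sum_{i=1}^j(t_i-s_i).$$

**Lemma 7.** *Let $j\in\mathcal J$. Then $\kappa_n>0$ for $n<j$, and*
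$$\Psi+2\eta\,(\mathrm{loss}-\mathrm{gain})^+\ge c\|(s,t)\|,\qquad\frac1{j!}\int_{\mathrm{gain}>\mathrm{loss}}\omega e^{-\Psi}\,ds\,dt=A_jB_j .$$

### C. Proof of Theorem 2

Write $h$ for $h(q)$, so that $qh\sim\beta H(q)$. By (15), each term of (14) is $e^{-(g_*+o(1))H(q)}$. Call a probability *negligible* if it is at most $e^{-(g_*+c)H(q)}$.

Take $T=Aq$ with $A^\beta>g_*+1$, and $u=\varepsilon q$. The remaining constants are fixed in this order: $\epsilon_1$ small, $\Gamma$ large, $\varepsilon$ as in Lemma 5, and $\epsilon_2\le\epsilon_1$ small.

**Step 1: localization.** For a large constant $R_0$, the following events are negligible: $\ell>T$, $R>R_0$, and the event that a candidate longer than $T$ meets $[0,T]$.

Otherwise, divide $\ell$ and the long candidates meeting $[0,T]$ by $q$ to obtain a configuration. Set $\mathrm{peak}=0$ if $\ell<q$. Starvation implies $\int_{y_1}^{x_1}d_J\ge q-2\mathcal E_T$ and $|y_1-q|\le\mathcal E_T$. Hence it implies $C\mathcal E_T\ge q(1-\mathrm{peak})^+$.

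Apply Lemma 3 with $z=\Gamma h$, noting that $z^2T=o(H(q))$. The conditional starvation probability is at most
$$\exp\big(-[(g_*+1)(1-\mathrm{peak})^+-o(1)]H(q)\big).$$
In particular, starvation with $\ell<q$ is negligible.

The remaining configurations lie in a compact set. On it they have density $\exp(-[\sum_il_i^\beta+o(1)]H(q))$, uniformly, and $\mathrm{peak}$ is continuous. By Lemma 6, starvation is negligible outside the $\epsilon_2$-neighborhoods of the equality cases. Fix $j\in\mathcal J$, and let $\mathcal C$ be the event that the configuration lies in the $j$-th neighborhood.

**Step 2: a reference player.** Let $n_0$ be the first $n$ with $\sum_{i\le n}Y_i^{\mathrm p}\ge q$. Let $n_1$ be the first $n$ with $\sum_{n_0<i\le n}Y^{(j)}_i\ge q$. Put
$$y^\circ=a_{n_0+1},\qquad x^\circ=a_{n_1+1},\qquad t^\circ=x^\circ-y^\circ .$$
These times depend only on the short candidates and $\mathcal B$. With $\bar n=\lceil A'q\rceil$ and $A'$ a large constant, let
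$$\mathcal N=\{n_1\le\bar n,\ \ a_{\bar n}>T,\ \ |y^\circ-q|+|t^\circ-q/d_j|\le\epsilon_1q\}.$$
By (16) and Chernoff's bound with parameter $h$, we have $\mathbb P(\mathcal N^c)\le e^{-cH(q)}$, where $c$ depends on $\epsilon_1$. The event $\mathcal C$ is independent of $\mathcal N$ and has probability at most $e^{-(g_*-C\epsilon_2)H(q)}$. So $\mathcal C\cap\mathcal N^c$ is negligible for small $\epsilon_2$.

Let $X=(X_n)$ range over the following sequences of integrals over cycle $n$, for $0\le i<K$:
$$\int(1/b_{I^{(i)}}-\tau_i)\,dx,\qquad\int(r_{I^{(i)}}-Z_{i+1}/Z_i)\,dx,\qquad\int\sigma_{I^{(i)}}\,d\mathcal B .$$
Each satisfies $|X_n|\le CD_n$ and $\mathbb EX_n=O(m(u))$. Define
$$\Delta=\max_{0\le n\le\bar n}D_n+\max_X\max_{1\le n\le n'\le\bar n}\Big(\Big|\sum_{i=n}^{n'}X_i\Big|-\frac1{\log q}\sum_{i=n}^{n'}U_i\Big)^+ .$$
On a cycle that contains no endpoint of a long candidate, $I=I^{(J)}$. On $\mathcal C$ there are only $2j$ such endpoints in $[0,T]$. Hence, on $\mathcal C\cap\mathcal N$ and for $0\le x\le x'\le T$,
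$$\Big|V(x')-V(x)-\int_x^{x'}\tau_J\Big|+|M(x')-M(x)|\le C\Big(\Delta+\frac{x'-x}{\log q}\Big).\tag{17}$$
The same bound holds for each cell $I^{(i)}$.

**Step 3: integrating over the long flows.** Fix the short candidates and $\mathcal B$ in $\mathcal N$. All stochastic integrals have step function integrands, so they are defined pathwise. Let $\varrho=1/h(q/d_j)$. Write the long candidates as $[y^\circ+\varrho s_i,\,x^\circ+\varrho t_i)$, and write $\ell=x^\circ+\varrho t_0$. On $\mathcal C$ we have $w:=\varrho\|(s,t)\|\le C\epsilon_1q$. Put $\delta=\Delta+w/\log q$.

Suppose first that $\Delta\le\epsilon_1q$. Since $J=0$ on $[0,y^\circ-w)$, the definition of $n_0$ and (17) give $y^\circ+M(y^\circ)=q+O(\delta)$. Hence $y_1=y^\circ+O(\delta)$.

If some long candidate is rejected, then $Y-Y(y_1)\le d_{j-1}^+q/d_j+O(\epsilon_1q)<q$ up to $\ell$, and there is no starvation.

If all are admitted, then $J=j$ on $(y^\circ+w,x^\circ-w)$. By the definition of $n_1$ and (17), $Y$ increases over this interval by $q-2wd_j+O(\delta)$. By (17), it never exceeds its final value there by more than $C\Delta$. Before this interval, $Y-Y(y_1)=O(\epsilon_1q)$. Applying (17) on the two end regions gives
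$$\max_{y_1\le x\le\ell}\big(Y(x)-Y(y_1)\big)=q+\varrho\,[\mathrm{gain}(t)-\mathrm{loss}(s)]+O(\delta).\tag{18}$$
If $N\ge1$, this maximum is at least $q$. If $N<L$, it is at most $q+C(L-1)(q_b+\Delta)$, because by (17) each rebuffering phase has length $O(q_b+\Delta)$.

By (2), the conditional probability of $\mathcal C\cap\{N\ge L\}$ can be written as $W\mathcal I$, where
$$W=\bar G(x^\circ)\,(\varrho\,\bar G(t^\circ))^j$$
and $\mathcal I$ is an integral over $(s,t)$. The density of $G$ is $h(\cdot)\bar G(\cdot)$. By regular variation, the weight in $\mathcal I$ is at most $C\exp(-\Psi+C\epsilon_1\|(s,t)\|)$.

By (18), starvation requires $(\mathrm{loss}-\mathrm{gain})^+\le Ch\delta$. This inequality holds trivially if $\Delta>\epsilon_1q$. Lemma 7 now gives, on all of $\mathcal N$,
$$\mathcal I\le Ce^{Ch\Delta}.\tag{19}$$

Next take any sequence of outcomes in $\mathcal N$ with $h\Delta\to0$, $y^\circ/q\to1$ and $t^\circ/q\to1/d_j$. The weight converges to $(\bar r^j/j!)\,\omega e^{-\Psi}$. When the starts lie in different cycles, the marks admit all $j$ candidates with probability
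$$\prod_{i=1}^j\bar r^{-1}\,r_{I^{(i-1)}(y^\circ+\varrho s_{(i)})}.$$
By the definition of $\Delta$, the bounded functions $s\mapsto r_{I^{(i)}(y^\circ+\varrho s)}$ converge weak-* in $L^\infty$ to the constants $Z_{i+1}/Z_i$. Their tensor product then converges weak-* to $Z_j/Z_0$. By (18), dominated convergence and Lemma 7,
$$\mathcal I\to(Z_j/Z_0)A_jB_j.\tag{20}$$
This holds for $L=1$, and for every fixed $L$ when $q_bh\to0$.

**Step 4: a change of measure.** It remains to evaluate $\mathbb E[W\mathcal I;\mathcal N]$. Define $\mathbb Q$ by tilting the cycles one after another. Cycles $1,\dots,n_0$ get a density proportional to $\exp(\varphi_{\mathrm p}(\Lambda_0)Y^{\mathrm p}-\Lambda_0U)$. Cycles $n_0+1,\dots,n_1$ get a density proportional to $\exp(\varphi_j(\Lambda_1)Y^{(j)}-\Lambda_1U)$.

A cycle with cutoff $u$ agrees with one without cutoff except with probability $O(\bar G(u))$. By Lemma 5, their moments differ by $O(\bar G(u)^{1/2})$. Hence (13), its derivative and (16) show, for both tilts, that
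$$\mathbb E\,e^{\varphi Y-\Lambda U}=1+o(1/q),\qquad\mathbb E\big[(U-\varphi'Y)\,e^{\varphi Y-\Lambda U}\big]=o(1/q).\tag{21}$$

Let $\mathrm{dev}=|y^\circ-y^*|+|t^\circ-t^*|$. On $\mathcal N$, the two overshoots over $q$ and the time $a_1$ are $O(\Delta)$. Expand $\log W$ at $(y^*,t^*)$. Its linear terms cancel those of the likelihood ratio, and we get
$$W\,\frac{d\mathbb P}{d\mathbb Q}=\bar G\Big(\frac{\tau_jq}{d_j}\Big)\Big(\varrho\,\bar G\Big(\frac q{d_j}\Big)\Big)^je^{\Xi_j}\cdot\exp\Big(O\Big(h\Delta+\frac{h\,\mathrm{dev}^2}q\Big)+o(1)\Big).\tag{22}$$

Under $\mathbb Q$, each cycle has conditional density $e^{O(hD)+o(1/q)}$ given the past. So (16) holds conditionally with $\Gamma/2$ in place of $\Gamma$, and each $X_n$ has conditional mean $O(h)$. Chebyshev's inequality gives $\mathbb Q(\mathcal N)\to1$. We now bound the two error terms in (22).

For $z=\Gamma h/C$ with $C$ large, the conditional mean of $\exp(z(\pm X_n-U_n/\log q))$ is at most
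$$1+z\big(O(h)-c/\log q\big)+O(z^2)\le1 .$$
The maximal inequality and a union bound give $\mathbb Q(\Delta>x)\le Cq\,e^{-c\Gamma hx}$. Repeat this argument with $z=h^{1/4}$ and the variables $X_n1\{D_n\le h^{-1/4}\}$, and bound the larger cycles by (16). This gives $\mathbb Q(\Delta>h^{-1/2})\le e^{-q^c}$. Hence $h\Delta\to0$ in probability. By Cauchy–Schwarz, $\mathbb E_{\mathbb Q}e^{Ch\Delta}$ is bounded for any prescribed $C$, once $\Gamma$ is large.

On $\mathcal N$ we have $\mathrm{dev}\le\min(CX^*+C\Delta,\,2\epsilon_1q)$. Here $X^*$ is the largest absolute partial sum of the variables $U_n-\varphi'Y_n$ over $n\le\min(n_1,\bar n)$, each taken with the tilt of its own phase. By (16), (21) and the exponential maximal inequality,
$$\mathbb Q(X^*>x)\le C\exp(-c\min(x^2/q,\,hx)).$$
So $h\,\mathrm{dev}^2/q\to0$ and $\mathrm{dev}/q\to0$ in probability. For $x\le C\epsilon_1q$ we have
$$hx^2/q\le\max(h,C\epsilon_1)\min(x^2/q,\,hx).$$
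Together with (19), this shows for small $\epsilon_1$ that $\mathcal I1_{\mathcal N}$ times the last factor of (22) is bounded in $L^2(\mathbb Q)$.

By (20), this product converges in probability to $(Z_j/Z_0)A_jB_j$. Its mean therefore converges as well. Finally, $\varrho\,\bar G(q/d_j)\sim\hat G(q/d_j)$, and summing over $j\in\mathcal J$ gives (14). ∎

## VI. Numerical Examples

We evaluate the formulas for the VBR setting of [1], where $1/b_i=0.18(i+1)$, $\lambda=0.08$ and $m=60$. No simulation is involved.

| $K$ | $\tau_{k-1}$ | $\tau_k$ | $k$ | decay exponent under (P) |
|---|---|---|---|---|
| 10 | 0.780 | 1.181 | 1 | $2\alpha-1$ |
| 7 | 0.898 | 1.046 | 2 | $3\alpha-2$ |
| 6 | 0.998 | 1.046 | 4 | $5\alpha-4$ |

Admission control thus changes the exponent itself, and it does so in steps.

For Weibull durations and $K=10$, the values $(g_1,g_2,g_3)$ are $(4.90,5.03,5.81)$ at $\beta=0.5$ and $(7.02,6.19,6.76)$ at $\beta=0.7$. The dominant scenario has one long competitor in the first case and two in the second, although one would suffice.

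## VII. Conclusions and Further Extensions

We obtained exact large-threshold asymptotics for starvation in the cell of [1], for three classes of heavy-tailed durations. In this regime, the conclusion of [1] that the noise variances can be ignored holds for Pareto and lognormal types, and for Weibull types with $\beta<1/2$. It fails for $1/2<\beta<1$.

**Further Extensions:** We have not treated $L\ge2$ for Weibull durations when $q_b$ is proportional to $q$, nor a cell without an admission limit. We also give no rate of convergence for the asymptotic formulas.

## Appendix

### A. Proof of Lemma 1

We use the insensitivity theorem [13, Theorem 1]. Suppose that, with $n$ jobs present, jobs arrive at rate $\alpha(n)$ and share a total service rate $\beta(n)$ equally. Suppose that $\alpha$ vanishes for large $n$, and that sizes are i.i.d. with law $G$ and mean $m$. Then the following law is stationary. The number of jobs satisfies $p_{n+1}\beta(n+1)=p_n\alpha(n)m$, and the residual sizes are i.i.d. with density $\bar G/m$.

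Apply this theorem in real time. Since Poisson arrivals see time averages, an admitted flow sees the law $\pi^{(0)}$ with such residuals. Now apply it in content time, with $\alpha(n)=r_n$ and $\beta(n)=n$. The same law is stationary there.

The candidates form an M/G/∞ queue, which is empty on a set of density $e^{-\bar rm}>0$. Restarting the admission rule at the empty points defines a stationary process. Any other version merges with it at the first empty point after its initial flows have left. So the stationary law is unique.

For $I^{(j)}$, use the same argument with arrival rates $r_{j+n}G(u)$ and mean size $(m-m(u))/G(u)$. ∎

### B. Proof of Lemma 2

The conditioned process can be coupled with the full Poisson process plus the $j$ given intervals. They differ with probability at most $\mu(T,u)$.

Order the left ends as $s_1<\dots<s_j$. With probability $1-o(1)$, each interval $(s_i-w,s_i)$ contains a point not covered by the Poisson process. Suppose that this happens and that the first $i-1$ given intervals are admitted. Then the $i$-th finds the state of a cell with $i-1$ permanent flows that is otherwise empty at $s_i-w$.

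These $j$ states are independent, and their laws converge to $\pi^{(i-1)}$. The admission probability therefore tends to $\prod_{i=1}^jZ_i/(Z_{i-1}\bar r)$. ∎

### C. Proof of Lemma 3

We use the cycles defined in Section V-A. Short candidates arrive at rate $r'=\bar rG(u)\ge\bar r/2$. Started empty, their M/G/∞ queue is empty at time $t$ with probability
$$\exp\Big(-\bar r\int_0^t\mathbb P(y<\ell\le u)\,dy\Big)=p_u+f(t).$$
Here $p_u\ge e^{-\bar rm}$, $0\le f\le\bar r\hat G$, and $f=0$ beyond $u$. The renewal equation gives the classical busy cycle transform [14]. For $z<0$,
$$\mathbb Ee^{zU}=1+\frac z{(r'-z)\big(p_u-z\int_0^ue^{zt}f(t)\,dt\big)} .$$

If $z>0$ and $zv\le c$, the denominator stays away from zero on $[0,z]$. The transform of a positive variable is singular at its abscissa of convergence, so the formula extends to this $z$. Since $\mathbb EU=1/(r'p_u)$, we obtain
$$\mathbb E\big(e^{zU}-1-zU\big)\le Cz^2v,\qquad\mathbb Ee^{za_1}=\frac{\mathbb Ee^{zU}-1}{z\,\mathbb EU}\le C.\tag{23}$$

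Let $\tau_j^u$ be the mean of $1/b_{I^{(j)}}$. By Lemma 1, $|\tau_j^u-\tau_j|\le Cm(u)$. Condition on the long candidates and their marks. Let $X_n$ be the integral of $1/b_{I^{(j)}}-\tau^u_j$ over cycle $n$, with $j=J(a_n)$. This index is known at the start of the cycle. By the renewal reward theorem, $(X_n)$ is a martingale difference sequence.

Put $b=1/b_{K-1}$ and $X_n^\pm=\pm X_n+2bU_n1\{zU_n>1\}$, so that $|X_n^\pm|\le3bU_n$. Since $x\le2(e^x-1-x)$ for $x\ge1$, (23) gives
$$\mathbb E\big[e^{zX_n^\pm/(3b)}\mid\text{past}\big]\le e^{Cz^2v}.$$
By the maximal inequality, with probability at least $1-2e^{-y}$,
$$z\sum_{i\le n}X_i^\pm\le C(y+nz^2v)\quad\text{for all }n.$$

Let $x\le T$ lie in cycle $n$. The contribution of a cycle to $\int_{a_1}^x(1/b_I-\tau^u_J)$ equals $X_i$, unless the cycle is the last one or contains a long endpoint. There are at most $2R+1$ such cycles. On each, the difference is at most $2bU_i\le2b/z+2bU_i1\{zU_i>1\}$. Thus
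$$\pm\int_0^x(1/b_I-\tau^u_J)\le ba_1+\sum_{i\le n}X_i^\pm+\frac{2b(2R+1)}z .$$

Each of the following bounds fails with probability at most $Ce^{-y}$:

- $za_1\le y$, by (23).
- $nz^2v\le C(1+y+z^2Tv)$ for all cycles $n$ that start by time $T$. Their number is at most one plus a Poisson variable of mean $\bar rT$.
- $z\sup_{x\le T}|M(x)|\le y+Cz^2T$. Given all candidates, $M$ is a Gaussian martingale.

Hence $z\mathcal E_T\le C(1+y+R+z^2Tv+zT\,m(u))$ with probability at least $1-Ce^{-y}$. This is the claim. ∎

### D. Proof of Lemma 4

For phases completed within $[0,T]$ we have
$$|y_1-q|\le\delta,\qquad|y_{l+1}-x_l-q_b|\le2\delta,\qquad\Big|\int_{y_l}^{x_l}d_J-q_l\Big|\le2\delta .$$
The corresponding upper bounds also hold for unfinished phases.

(1) First let $L=1$ or $q_b>2\delta$. Every playback phase has $\int d_J>0$, so it meets $\{J=k\}$. Thus all $k$ candidates are admitted, and this set is $[s_{(k)},t_*)$, with $s_{(0)}=-\infty$. The $L-1$ rebuffering phases lie inside it.

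Put $x'=\min(x_L,t_*)$. We have $J=J_s$ on $[0,x')$, and $d_J\le0$ between $x'$ and $x_L$. Summing over the phases gives
$$\int_q^{x'}d_{J_s}\ge q+(L-1)(1+d_k)q_b-C\delta .$$
Both $x'$ and $\xi$ exceed $s_{(k)}$, and beyond that point the integrand is $d_k$. So (3) gives $x'\ge\xi-C\delta$.

If $q_b\le2\delta$, apply the case $L=1$. We have $x_L\ge x_1$, and the two values of $\xi$ differ by $O(\delta)$.

(2) Put $x'=\xi+C\delta$ and suppose that $x_L>x'$. Then $[y_1,x']$ consists of at most $L$ playback phases and at most $L-1$ rebuffering phases. Since $d_J\le d_k$,
$$\int_q^{x'}d_{J_s}\le q+(L-1)\tau_kq_b+C'\delta ,$$
with $C'$ independent of $C$. This contradicts (3) once $Cd_k>C'$. ∎

### E. Proof of Lemma 5

The ratio $H(x)/x$ is eventually decreasing. For $z\le H(u)/(2u)$ we therefore have $zt\le H(t)/2+C$ on $[0,u]$, and so $v\le C$.

Put $H_u(x)=xH(x\wedge u)/(x\wedge u)$. For $x\ge u$, (23) gives $\mathbb P(U>x)\le Ce^{-H_u(x)/2}$. For $x<u$, the event $U>x$ implies that either the cycle with cutoff $x$ is longer than $x$, or a candidate longer than $x$ meets $[0,x]$. So $\mathbb P(U>x)\le Ce^{-cH_u(x)}$ for all large $x$. The same argument applies to $a_1$.

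The oscillation of $\mathcal B$ over a piece of length $t$ has exponential moment at most $4e^{2t}$. The number of pieces in $[0,x]$ is at most one plus twice a Poisson variable of mean $\bar r(x+m)$. Hence the sum of their oscillations exceeds $Cx$ with probability at most $Ce^{-x}$. It follows that
$$\mathbb P(D_n>x)\le Ce^{-cH_u(x)}.$$

For large $x$ we have $H_u(x)\ge H(x)$, which bounds the moments. We also have $H_u(x)\ge xH(u)/u$, and $H(\varepsilon q)/(\varepsilon q)\sim\varepsilon^{\beta-1}h(q)/\beta$. So for small $\varepsilon$ the tail is at most $C\exp(-2\Gamma h(q)x-2x^{\beta/2})$. This gives (16). ∎

### F. Proof of Lemma 6

Let the peak be attained at $x$, and intersect all intervals with $[1,x]$. Let $t_i$ be the measure of $\{n\ge i\}$ in $[1,x]$. Any $i$ of the intersections have total length at most $\int\min(n,i)=t_1+\dots+t_i$, with equality when all are taken. By Karamata's majorization inequality,
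$$\sum_{i\ge1}l_i^\beta\ge\sum_{i\ge1}t_i^\beta .$$
Equality requires that the intervals lie in $[1,x]$ and that their lengths are the $t_i$.

Let $p_j$ be the measure of $\{\min(n,K-1)=j\}$ in $[1,x]$. Then $\mathrm{peak}=\sum_jd_jp_j$, and
$$\sum_{i\ge0}l_i^\beta\ge\Phi(p):=\Big(1+\sum_jp_j\Big)^\beta+\sum_{i=1}^{K-1}\Big(\sum_{j\ge i}p_j\Big)^\beta .$$

The function $\Phi$ is strictly increasing and strictly concave. By monotonicity, any minimizer on $\{p\ge0:\sum d_jp_j\ge1\}$ has $p_j=0$ for $j<k$ and $\sum d_jp_j=1$. By concavity it is a vertex of this simplex. At the vertex with $p_j=1/d_j$ we have $\Phi=g_j$. This proves the inequality and identifies the equality cases when $\mathrm{peak}\ge1$.

If $0<\mathrm{peak}<1$, concavity gives $\Phi(p)\ge\mathrm{peak}\cdot\Phi(p/\mathrm{peak})\ge\mathrm{peak}\cdot g_*$. The inequality of the lemma is then strict. It is also strict when $\mathrm{peak}=0$. ∎

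### G. Proof of Lemma 7

For $n<k$ we have $\kappa_n\ge\omega$. For $k\le n<j$, bound both terms of $g_n=(1+1/d_n)^\beta+n(1/d_n)^\beta$ by their tangents at $1/d_j$. This gives
$$0\le d_j^\beta(g_n-g_j)\le\beta(\omega+n)(d_j/d_n-1)-(j-n).$$
Since $\beta<1$, we get $(\omega+n)d_j/d_n>\omega+j$. This is the statement $\kappa_n>0$.

Next write
$$\Psi+2\eta(\mathrm{loss}-\mathrm{gain})^+=\Big[\eta\,\mathrm{loss}-\sum s_i\Big]+\Big[\omega t_0+\sum_{i\ge1}t_i-\eta\,\mathrm{gain}\Big]+\eta\,|\mathrm{loss}-\mathrm{gain}| .$$
By (11), the first bracket is nonnegative and vanishes only at $s=0$.

The second bracket is unchanged when all $t_i$ are shifted together. For $t_{\min}=0$ it equals
$$\int_0^{t_0}(\omega+n_t-\eta d_{n_t}^{\,+})+\int_{t_0}^\infty n_t .$$
On $(0,t_0)$ we have $n_t<j$, so the first integrand is positive. The bracket is thus nonnegative, and it vanishes only when all $t_i$ are equal.

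If both brackets vanish, the last term is $\eta d_j|t_0|$. So the whole expression is positive away from the origin. It is continuous and positively homogeneous, which proves the lower bound.

For the integral, consider the measure $\omega e^{-\omega t_0-\sum_{i\ge1}t_i}dt$. It is the product of $(j+\omega)e^{-(j+\omega)t_{\min}}dt_{\min}$ and a probability law for $t-t_{\min}$. That law describes independent exponential clocks of rates $\omega,1,\dots,1$, measured from the first ring. Integrating over $t_{\min}$ on $\{\mathrm{gain}>\mathrm{loss}\}$ gives
$$e^{-\eta\,\mathrm{loss}(s)}\;\mathbb E\exp\Big(\eta\int_{t_{\min}}^{t_0}d^{\,+}_{n_t}\Big).$$

Suppose that the clock of rate $\omega$ and $n<j$ unit clocks remain. For $n<k$ nothing more accumulates. For $n\ge k$, the time to the next ring contributes the factor $(n+\omega)/\kappa_n$, and that ring ends the integral with probability $\omega/(n+\omega)$. This is the recursion defining $f_n$. Conditioning on the first ring shows that the expectation equals $A_j$. Integrating over $s$ with (12) gives $A_jB_j$. ∎
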